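# Tight bounds on the complexity of fault-tolerant recurrent neural network implementations of finite state machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Horne and Hush showed that every $m$-state finite state machine can be implemented by a recurrent network of $O(\sqrt m)$ perceptrons with constant slowdown. We show that $O(\sqrt m)$ nodes and constant slowdown still suffice when an adversary inverts $m^{1/2-\varepsilon}$ nodes at every time step, for any fixed $\varepsilon>0$, and that this is best possible. More precisely, the node complexity with $f$ faults per step is
$$\Theta\left(\sqrt{\frac{m\log m}{\log(\sqrt m/f)}}\right)\qquad\text{for}\qquad m^{1/4}\log^2m\le f\le \frac{\sqrt m}{\log^{34}m}.$$
The lower bound places no restriction on the encoding of the states, the weights, or the length of the slowdown. For every $f\ge1$, the node complexity is $f+\min\{\sqrt m,(mf^2)^{1/3}\}$ up to logarithmic factors.

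**Keywords:** finite automata, threshold networks, node complexity, adversarial faults, expander codes, anti-concentration.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m$ | number of states of the machine |
| $\mu$ | $\lceil\log m\rceil+1$ |
| $k$ | number of nodes |
| $f$ | number of faults per time step, a positive integer |
| $N(m,f)$ | node complexity with $f$ faults per step |
| $[P]$ | 1 if the statement $P$ holds, 0 otherwise |
| $d(x,y)$ | Hamming distance |
| $\Vert\cdot\Vert$ | Euclidean norm of a vector, operator norm of a matrix |
| $\log$, $\ln$ | binary and natural logarithms |

## 1 Introduction

A network that implements a finite state machine (FSM) must run correctly for an unlimited time, and one wrong bit in its state can spoil every later output. Small implementations look especially exposed, because each node takes part in many transitions. This paper asks how many faulty nodes a network of optimal size can withstand.

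The fault-free problem has a long history. Minsky (1967) implemented $m$-state machines with $O(m)$ threshold nodes. Alon et al. (1991) reduced this to $O(m^{3/4})$ and proved a lower bound of $\Omega((m\log m)^{1/3})$. Using a theorem of Lupanov (1973), Horne and Hush (1996) obtained $O(\sqrt m)$ nodes with a slowdown of four. Their matching lower bound assumes that the state is held in $\lceil\log m\rceil$ nodes, and they asked whether other encodings help. Indyk (1995) obtained $\Theta(\sqrt m)$ for polynomially bounded weights, and Šíma (2014) studied the energy used by networks of this size. See (Šíma and Orponen, 2003) for a survey. Distributed implementations in attractor networks were studied numerically in (Cotteret et al., 2022).

The usual protections against faults do not preserve the $O(\sqrt m)$ bound. Replication with voting (von Neumann, 1956) withstands $f$ faults with $O(f\sqrt m)$ nodes. For ordinary logic circuits, self-correction is possible at no asymptotic cost in the worst case (Ortyukov, 1981; Andreev, 1986). For perceptrons, however, even splitting the transition table among $f$ independent networks of the above kind raises the size to about $f\sqrt{m/f}=\sqrt{mf}$. Coded computation (Spielman, 1996) has recently been extended to an almost linear number of adversarial faults per step (Anshu et al., 2026), and to a constant fraction for quantum circuits (arXiv:2612.29299). These schemes protect circuits of small gates, and a network of bounded fan-in needs $\Omega(m)$ nodes to implement an arbitrary FSM (Alon et al., 1991).

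We strengthen both the upper and the lower bound of Horne and Hush in this setting. Theorem 1 shows that $O(\sqrt{m/\varepsilon})$ nodes in $O(1/\varepsilon)$ layers tolerate $m^{1/2-\varepsilon}$ faults at every step. Theorem 2 gives a lower bound for all encodings and all real weights. It matches Theorem 1, including the dependence on $\varepsilon$, once $f\ge m^{1/4}\log^2m$. Theorem 3 shows that the exponent $1/4$ here is exact: below it, slow networks with large weights can be polynomially smaller than $\sqrt m$.

## 2 Background

### 2.1 Finite State Machines

An FSM is a Mealy machine with binary input and output and at most $m$ states. Writing the states in binary, we describe it by its initial state and a *table*
$$\phi:\{0,1\}^\mu\to\{0,1\}^\mu,\qquad \mu=\lceil\log m\rceil+1,$$
which sends a state and an input bit to the next state and an output bit.

There are at least $m^m$ such machines with different input/output behavior. To see this, take the states $0,\dots,m-1$ and start in 0. Let input 0 add one modulo $m$, and let input 1 apply an arbitrary map $\psi$. Output 1 exactly when input 0 is read in state 0. The response to $0^s10^m$ then determines $\psi(s)$.

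### 2.2 Recurrent Neural Networks

A *network* with $k$ nodes consists of an initial vector $x_0\in\{0,1\}^k$, a set of output nodes, and update maps
$$F_u(y)_j=[\,w_j\cdot y+a_ju\ge\theta_j\,],\qquad j=1,\dots,k.$$
Here $u$ is the input bit, and the weights and thresholds are real.

**Definition 1** A *run* with $f$ faults and slowdown $T$ on the input $u_1u_2\cdots$ is any sequence $y(0),y(1),\dots$ in $\{0,1\}^k$ such that
$$d(y(0),x_0)\le f,\qquad d\big(y(t),F_{u_{\lceil t/T\rceil}}(y(t-1))\big)\le f\quad(t\ge1).$$
The network *implements* a machine, *tolerating $f$ faults*, if the following holds in every run on every input: the $s$-th output of the machine is 1 exactly when more than half of the output nodes are 1 in $y(sT)$. □

No node is assumed reliable. The faults may move from step to step and may depend on the whole input. We write $N(m,f)$ for the least $k$ such that, for some common slowdown $T$, every FSM has a $k$-node implementation tolerating $f$ faults.

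A network is *layered* if its nodes form layers $1,\dots,L$, each reading only the input and the preceding layer, where layer $L$ precedes layer 1. A *pass* is the passage of a signal through all the layers, which takes $L$ steps. At most $f$ faults affect each layer in a pass. Values are carried across layers by identity nodes.

Our constructions use two kinds of component.

A *bundle* is a set of $2f+1$ nodes in one layer that have the same value before faults are applied. A majority node in the next layer recovers this value, so a bundle can be carried through any number of layers. One perceptron can also compute the AND or OR of two bundles in the same layer, with or without negations, since faults change their total by at most $f$.

A *cell* is a subcircuit occupying $O(1)$ consecutive layers. It obtains its own copies of the bundled values it needs by majority nodes. It is *hit* if any of its nodes suffers a fault during the pass. Among disjoint cells occupying the same layers, $O(f)$ are hit. We will use the fact that the parity of $r$ bits takes $r+1$ perceptrons in two layers: compare their sum with $1,\dots,r$ and take the alternating sum of the results.

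All implied constants are absolute, and $m$ is assumed to exceed an absolute constant.

## 3 The case of many faults

### 3.1 Upper Bound

We divide the table into pages and store an encoded version of each page in the weights. A pass retrieves one page with few errors and then selects one entry from it. We begin with the code. It is a low-density parity-check code with one round of majority decoding (Gallager, 1963; Sipser and Spielman, 1996), and we include the proof to obtain the parameters we need.

**Lemma 1** For every sufficiently large integer $q$ and every $n\ge1$ there are a linear code $C_n\subseteq\mathbb F_2^n$ of dimension at least $qn/(q+1)$ and Boolean functions $R_1,\dots,R_n$ with the following properties.

1. Each $R_v$ reads $O(q^3)$ coordinates and is computed by $O(q^3)$ perceptrons in three layers.
2. For every set $B$ of at most $n/q^7$ coordinates there is a set $B'$, with $|B'|\le|B|/(4q)$, such that $R_v(y)=x_v$ whenever $x\in C_n$, $y$ agrees with $x$ outside $B$, and $v\notin B'$. □

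**Proof:** If $n<q^7$, then $B$ is empty, and we take $C_n=\mathbb F_2^n$ and $R_v(y)=y_v$. Otherwise put $D=64q$ and $M=\lfloor n/(2D(q+1))\rfloor\ge n/(3Dq)$. Choose independent uniformly random maps $\pi_1,\dots,\pi_D$ from the coordinates to $\{1,\dots,M\}$. Define the *defect* of a set $U$ as $\sum_a(|U|-|\pi_a(U)|)$.

Let $|U|=u$, and expose the $Du$ values on $U$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $u/M$. For $1\le u\le 2n/q^7$, the probability that some set of size $u$ has defect at least $2u$ is therefore at most
$$\binom nu\binom{Du}{2u}\Big(\frac uM\Big)^{2u}\le\Big(\frac{e^3D^2nu}{4M^2}\Big)^u\le\big(O(1/q)\big)^u .$$
These bounds sum to less than 1. Fix maps for which every $U$ of size at most $2n/q^7$ has defect at most $2|U|$.

Cut the fibers of each map into pieces of size at most $3Dq$. This needs at most $M+n/(3Dq)\le2M$ pieces per map. Let $C_n$ consist of the words with even parity on every piece. There are at most $2DM\le n/(q+1)$ constraints. Each of the $D$ pieces containing $v$ predicts $x_v$ as the parity of its other coordinates, and $R_v$ takes the majority of these predictions. This gives property 1.

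Let $B'$ be the set of $v$ for which at least $D/2$ of these pieces meet $B\setminus\{v\}$. Outside $B'$ the majority is correct. If $B$ is empty, so is $B'$. Otherwise choose $S\subseteq B'$ of size $\min(|B|,|B'|)$ and put $U=B\cup S$. Count the pairs $(v,a)$ such that $v\in U$ shares its image under $\pi_a$ with another member of $U$. There are at least $|S|D/2$ of them. There are at most twice the defect of $U$, hence at most $8|B|$. Thus $|S|\le|B|/(4q)<|B|$, which forces $S=B'$. Q.E.D.

Let $q$ be a large power of two, let $1\le c\le q$, and put
$$n_t=(q+1)^{c-t}\quad(0\le t\le c),\qquad n=n_0\le e\,q^c .$$
A *page* is a list of $q^c$ entries of $\mu$ bits, indexed by $j=(j_1,\dots,j_c)\in\{1,\dots,q\}^c$. We consider words whose positions each hold $\mu$ bits, and apply Lemma 1 to the $\mu$ bit planes separately. Since $B'$ depends only on $B$, the lemma also bounds the number of wrong positions in such a word.

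We define an encoding $E_t$ of lists of $q^{c-t}$ entries by words with $n_t$ positions. Let $E_c$ be the identity. For $t<c$ we have $\dim C_{n_t}\ge qn_{t+1}$, so we can fix $qn_{t+1}$ coordinates on which $C_{n_t}$ takes all possible values. Split the list into $q$ equal sublists, write their $E_{t+1}$-encodings on these coordinates as $q$ *blocks*, and complete each bit plane to a word of $C_{n_t}$.

**Lemma 2** Suppose that $\mu\le3q$ and $q^c\ge q^{11}f$, and that bundles for the bits of $j$ are available in every layer. There is a circuit with $O(c)$ layers and $O(q^6n)$ nodes which, given a word differing from the $E_0$-encoding of a page in at most $n/q^9$ positions, produces bundles for entry $j$ of that page, despite $f$ faults in each layer. □

**Proof:** Let $X_t$ be the $E_t$-encoding of the sublist selected by $j_1,\dots,j_t$. Then $X_{t+1}$ is block $j_{t+1}$ of $X_t$, and $X_c$ is the desired entry.

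The circuit is a complete $q$-ary tree of depth $c$. Every vertex at depth $t$ holds its own estimate of the same word $X_t$, and the root holds the given word. Call a vertex *good* if its estimate has at most $n_t/q^9$ wrong positions.

A vertex at depth $t+1$ has one cell for each position $v$. This cell applies $R_v$, in every bit plane, to block $j_{t+1}$ of the parent's word. It fetches each bit it needs with its own $q$-way multiplexer, so it has $O(\mu q^4)$ nodes. There are at most $n$ cells at each depth, giving $O(c\mu q^4n)=O(q^6n)$ nodes in all.

If the parent is good, the selected block has at most $n_t/q^9\le2n_{t+1}/q^8$ wrong positions. By Lemma 1, at most $n_{t+1}/(2q^9)$ of the child's cells give a wrong answer without being hit. The child is therefore good unless more than $n_{t+1}/(2q^9)$ of its cells are hit. This happens to $O(q^9f/n_{t+1})$ vertices at depth $t+1$, and each of them has $q^{c-t-1}\le n_{t+1}$ leaves below it.

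The root is good, so all but $O(cq^9f)=O(q^{10}f)$ of the $q^c$ leaves are good. For large $q$ the good leaves form a strict majority. A good leaf has a single position, which is correct. A last layer of $(2f+1)\mu$ majority nodes over the leaves produces the bundles. Q.E.D.

To reach $O(\sqrt m)$ nodes, each weight must hold about $\log m$ bits, although each node outputs only one. We use the device of storing a permutation in a set of weights and reading it by equality tests; compare (Lupanov, 1973; Maass, 1994). The next lemma adapts arbitrary data to this device.

**Lemma 3** Let $g$ be a power of two and $A=\{0,1\}^{1+\log g}$. Every map $\chi:\{1,\dots,g\}\to A$ equals $\alpha_0\oplus\alpha_1$ for two injections $\alpha_0,\alpha_1$ into $A$. □

**Proof:** Choose $\alpha_0(\tau)$ for $\tau=1,\dots,g$ in turn, and set $\alpha_1(\tau)=\alpha_0(\tau)\oplus\chi(\tau)$. Injectivity excludes at most $2(g-1)<|A|$ choices. Q.E.D.

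**Theorem 1** Let $1\le f\le\sqrt m/\log^{34}m$, and put
$$\ell=\frac{\log m}{\log(\sqrt m/f)} .$$
Every $m$-state FSM has an implementation tolerating $f$ faults with $O(\sqrt{\ell m})$ nodes. The network has $O(\ell)$ layers, uses one pass per input symbol, and has integer weights and thresholds of magnitude $m^{O(1)}$. □

**Proof:** *Parameters.* Let $q$ be the largest power of two with $q^{34}\le\sqrt m/f$. Then $q>\frac12\log m$, $\mu\le3q$, and $\log m/\log q=\Theta(\ell)$. Let $P$ be the largest power of two not exceeding $\sqrt{m/\ell}$. Write $P=gq^c$ with $c$ an integer and $q^6\le g<q^7$, and put $K=2^\mu/P=\Theta(\sqrt{\ell m})$. Since $\ell\le\log m<2q$,
$$q^c\ge\frac{\sqrt{m/\ell}}{2q^7}\ge\frac{\sqrt m}{q^8}\ge q^{26}f. \tag{1}$$
Also $c\le\log m/(2\log q)$, so $c\le q$ and $c=O(\ell)$. Thus Lemma 2 applies.

Split the argument $z\in\{0,1\}^\mu$ of the table as $z=(i,\tau,j)$. Here $i$ has $\log K$ bits, the next $\log g$ bits give $\tau\in\{1,\dots,g\}$, and the rest give $j\in\{1,\dots,q\}^c$. Each pair $(i,\tau)$ determines a page, whose $E_0$-encoding we call $X(i,\tau)$.

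The last layer holds bundles for the state and the output bit, and the latter bundle is the set of output nodes. The first layer forms bundles for $z$ from the state and the input. These are carried alongside the following three stages.

*Addressing.* Let $H$ be the $K\times K$ Hadamard matrix $H_{ai}=(-1)^{a\cdot i}$. It is symmetric and $H^2=KI$. This stage computes column $i$ of $H$ on $K$ address nodes, the bit $b$ representing $1-2b$.

Write $a=(a_1,a_2,a_3)$, where $a_2$ and $a_3$ have $\log q$ bits each, and split $i$ in the same way. There is one cell for each $a_1$. It computes the parity $a_1\cdot i_1$, the $2q$ parities $a_2\cdot i_2$ and $a_3\cdot i_3$, and from these the $q^2$ parities $a\cdot i$. It has $O(\mu+q\log q+q^2)=O(q^2)$ nodes, so the stage has $O(K)$ nodes. A hit cell spoils at most $q^2$ address nodes. Hence the vector $\xi\in\{-1,1\}^K$ actually produced satisfies
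$$\|\xi-He_i\|^2=O(q^2f), \tag{2}$$
where $e_i$ is the $i$-th unit vector.

*Retrieval.* Cut each position $v$ of $X(i,\tau)$ into $p=\lceil\mu/\log g\rceil=O(\ell)$ chunks, and pad each chunk to an element of $A$. For fixed $i$, $v$ and chunk number $b$, the chunk is a function of $\tau$. Lemma 3 writes it as $\alpha^{ivb}_0\oplus\alpha^{ivb}_1$.

Define a matrix $V$ with columns $i$ and rows $r=(v,b,s,a)$, where $s\in\{0,1\}$ and $a\in A$, by
$$V_{ri}=\begin{cases}\pm\tau&\text{if }\alpha_s^{ivb}(\tau)=a,\\0&\text{if there is no such }\tau.\end{cases}$$
Injectivity makes $\tau$ unique. There are $4gpn=O(\ell P)=O(K)$ rows. Applying (A.1) of the appendix to independent random signs, we can fix the signs so that $\|V\|=O(g\sqrt K)$. The weight matrix $W=VH/K$ then satisfies
$$WHe_i=Ve_i,\qquad\|W\|=O(g).$$
Put $\sigma=W\xi$. By (2), $\|\sigma-Ve_i\|^2=O(g^2q^2f)$. Call row $r$ *accurate* if $|\sigma_r-V_{ri}|<\frac12$. All but $O(g^2q^2f)$ rows are accurate.

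There is one cell for each position $v$. It reads the address nodes directly and has its own copy of the bits of $\tau$. For each row $r$ belonging to $v$, four perceptrons compute the terms of
$$\delta_r=[\sigma_r\ge\tau-\tfrac12]-[\sigma_r\ge\tau+\tfrac12]+[-\sigma_r\ge\tau-\tfrac12]-[-\sigma_r\ge\tau+\tfrac12].$$
For an accurate row, $\delta_r=[\,|V_{ri}|=\tau\,]=[\alpha_s^{ivb}(\tau)=a]$. If all the cell's rows are accurate, bit $l$ of $\alpha_s^{ivb}(\tau)$ is therefore
$$\Big[\sum_{a:\,a_l=1}\delta_{(v,b,s,a)}\ge1\Big],$$
which is one perceptron in the next layer. Two more layers take exclusive ORs and output position $v$ of $X(i,\tau)$.

Each cell has $O(pg)$ nodes, so the stage has $O(K)$ nodes. A position can be wrong only if its cell is hit or has an inaccurate row. By (1), the number of wrong positions is
$$O(g^2q^2f)=O(q^{16}f)\le q^{17}f\le n/q^9 .$$

*Selection.* Lemma 2 now produces bundles for $\phi(z)$, which form the last layer. It uses $O(\ell)$ layers and $O(q^6n)=O(P)$ nodes.

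We initialize the last layer with the initial state. By induction, its bundles have the correct values after every pass. The bundles for $z$ cost $O(\ell\mu f)=O(q^2f)=O(\sqrt m)$ nodes, so the total is $O(K)$. Multiplying the comparisons in the retrieval stage by $2K$ makes all weights and thresholds integers of magnitude $m^{O(1)}$. Q.E.D.

**Corollary 1** For fixed $0<\varepsilon\le\frac12$ and large $m$, every $m$-state FSM can be implemented with $O(\sqrt{m/\varepsilon})$ nodes and slowdown $O(1/\varepsilon)$, tolerating $\lfloor m^{1/2-\varepsilon}\rfloor$ faults at every step. □

### 3.2 Lower Bound

Counting threshold functions only shows that $k$ nodes have $2^{O(k^3)}$ behaviors. Horne and Hush reduce the count by limiting the vectors that are fed back, which an arbitrary encoding does not permit. We show instead that the adversary can make networks with the same coarse description follow the same run.

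Let $k>f$, and put
$$\rho=\frac f{10k},\qquad\Lambda=\log\frac{2k}f,\qquad b=\Big\lceil\log\frac4\rho\Big\rceil,\qquad h=\Big\lceil\frac b\rho\ln\frac{4b}\rho\Big\rceil .$$
Then $b=O(\Lambda)$ and $h=O(\Lambda^2/\rho)$. We write $y\sim x$ when $y$ is obtained from $x\in\{0,1\}^k$ by inverting each bit independently with probability $\rho$.

The first lemma is an inverse Littlewood–Offord statement. Its proof adapts the dissociated-set method of (Tao and Vu, 2009). A *signed sum* of a set $S$ of indices is a number $\sum_{s\in S}\epsilon_sw_s$ with all $\epsilon_s\in\{-1,0,1\}$.

**Lemma 4** Let $w\in\mathbb R^k$, and suppose that $\Pr_{y\sim x}(|w\cdot y-\theta|\le1)\ge\rho$ for some $x$ and $\theta$. Then there are sets $S$ and $J$ with $|S|<b$ and $|J|\le h$, and a vector $z$ vanishing on $J$ with $\|z\|^2=O(\rho^{-3})$, such that $w_i-z_i$ is a signed sum of $S$ for every $i\notin J$. □

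**Proof:** Call $S$ *separated* if its $2^{|S|}$ subset sums differ pairwise by more than 2. Let $J(S)$ be the set of $i$ such that $w_i$ is at distance more than 2 from every signed sum of $S$. Adding an element of $J(S)$ to a separated set $S$ gives a larger separated set.

Suppose that $|J(S)|>h$ for every separated $S$ with $|S|<b$. We may generate $y$ by putting each index into a set $U$ independently with probability $2\rho$, and replacing the bits of $x$ in $U$ by fair random bits. The set $U$ can be coupled to contain $b$ independent random sets $U_1,\dots,U_b$, each including each index independently with probability $2\rho/b$.

Start with $S$ empty, and at step $t$ add an element of $U_t\cap J(S)$. A step fails with conditional probability at most $e^{-2\rho h/b}\le\rho/(4b)$. So with probability at least $1-\rho/4$, the set $U$ contains a separated set of size $b$. Condition on $U$ and on the bits outside such a set. At most one of the $2^b$ settings of its bits gives $|w\cdot y-\theta|\le1$. This event thus has probability at most $\rho/4+2^{-b}\le\rho/2$, a contradiction.

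Hence some $S$ with $|S|<b$ has $|J(S)|\le h$. Put $J=J(S)$. For $i\notin J$, let $z_i$ be $w_i$ minus the nearest signed sum. Zero is a signed sum, so $|z_i|\le\min(2,|w_i|)$. Inequality (A.2), applied to the variables $w_iy_i$, gives
$$\rho\le C\Big(2\rho(1-\rho)\sum_i\min(1,w_i^2)\Big)^{-1/2}.$$
Therefore $\|z\|^2\le4\sum_i\min(1,w_i^2)=O(\rho^{-3})$. Q.E.D.

Rounding weights at the scale where anti-concentration holds is a known way to approximate a single threshold function (Diakonikolas and Servedio, 2009). We need an approximation that works around every $x$ at once, so we round all nodes together and control the error in operator norm.

**Lemma 5** There is a family $\mathcal G$ of maps from $\{0,1\}^k$ to itself, with
$$\log|\mathcal G|=O\big(k^2\Lambda+k^3\Lambda^4/f^2\big),$$
such that for every map $F$ whose coordinates are threshold functions, some $G\in\mathcal G$ satisfies
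$$\mathbb E_{y\sim x}\,d(F(y),G(y))\le2\rho k\qquad\text{for all }x.$$ □

**Proof:** Write $F(y)_j=[w_j\cdot y\ge\theta_j]$, lowering $\theta_j$ slightly so that equality never occurs. There is a least $r>0$ such that $\Pr_{y\sim x}(|w_j\cdot y-\theta_j|\le r)\ge\rho$ for some $x$. Rescale $w_j$ and $\theta_j$ so that $r=1$. By minimality,
$$\Pr_{y\sim x}(|w_j\cdot y-\theta_j|<1)<\rho\qquad\text{for all }x. \tag{3}$$
Lemma 4 supplies $S_j$, $J_j$ and $z_j$. Let $Z$ be the matrix with rows $z_j$.

Put $\eta=\frac16\sqrt{\rho/k}$. Round the entries of $Z$ independently and without bias to adjacent multiples of $\eta$. By (A.1), some outcome $Z'$, with rows $z'_j$, has $\|Z-Z'\|\le6\eta\sqrt k=\sqrt\rho$. Define
$$G(y)_j=[(w_j-z_j+z'_j)\cdot y\ge\theta_j].$$
For every binary $y$ we have $\|(Z-Z')y\|^2\le\rho k$, so at most $\rho k$ of the weighted sums change by 1 or more. In any other coordinate, $F$ and $G$ can differ only if $|w_j\cdot y-\theta_j|<1$. Together with (3), this proves the error bound.

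It remains to count the functions that can occur as one coordinate of $G$. We drop the index $j$. There are at most $4^k$ choices of $S$ and $J$, and at most $3^{bk}$ choices of the coefficients $\epsilon_{is}$ in the signed sums. The integer vector $z'/\eta$ has $\ell_1$-norm at most $\sqrt k\,\|z\|/\eta+k$, which is bounded by an integer $M=O(k\rho^{-2})$. It therefore has at most $2^k\binom{k+M}k=2^{O(k\Lambda)}$ values. In all, these data can be chosen in $2^{O(k\Lambda)}$ ways.

Once they are fixed, the value at $y$ is determined by the sign of
$$\sum_{i\in J}w_iy_i+\sum_{s\in S}w_s\Big(\sum_{i\notin J}\epsilon_{is}y_i\Big)+z'\cdot y-\theta .$$
This is an affine function of at most $h+b$ real parameters, namely $\theta$ and the weights indexed by $J\cup S$. As $y$ varies, at most $2^h(2k+1)^b(2M+1)$ different affine functions occur. Since $\rho\ge1/(10k)$, we have $M=O(k^3)$ and $b=O(\log k)$. By (A.3), the logarithm of the number of sign patterns is
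$$O\big((h+b)(h+b\log k)\big)=O(h^2+\log^4k)=O(\Lambda^4/\rho^2+k).$$
Each coordinate is thus one of $2^{O(k\Lambda+\Lambda^4/\rho^2)}$ functions. Taking the $k$-th power gives the result. Q.E.D.

**Theorem 2** For every $f\ge1$, the number $k=N(m,f)$ satisfies $k>f$ and
$$m\log m=O\left(k^2\log\frac{2k}f+\frac{k^3}{f^2}\log^4\frac{2k}f\right). \tag{4}$$ □

**Proof:** If $k\le f$, the zero sequence is a run on every input, so only machines that always output 0 can be implemented. Hence $k>f$.

Describe a network by its initial vector, its output set, and maps $G_0,G_1\in\mathcal G$ approximating $F_0,F_1$ as in Lemma 5. Consider two implementations with the common slowdown $T$ and the same description, with update maps $F_u$ and $F'_u$. For every $x$ and $u$,
$$\mathbb E_{y\sim x}\big(d(x,y)+d(F_u(y),F'_u(y))\big)\le5\rho k=f/2 .$$
So there is a vector $y$ with
$$d(x,y)\le f/2\qquad\text{and}\qquad d(F_u(y),F'_u(y))\le f/2. \tag{5}$$

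Fix an input, and put $x(0)=x'(0)=x_0$. Suppose that $d(x(t),x'(t))\le f/2$, and let $u$ be the bit read at step $t+1$. Choose $y(t)$ by (5) with $x=x(t)$. It is within distance $f$ of both $x(t)$ and $x'(t)$. The vectors $x(t+1)=F_u(y(t))$ and $x'(t+1)=F'_u(y(t))$ are again within distance $f/2$ of each other.

The sequence $y(t)$ is a run of both networks, so the two machines have the same output on every input. By Section 2.1, $m^m\le4^k|\mathcal G|^2$, and (4) follows. Q.E.D.

**Corollary 2** If $m^{1/4}\log^2m\le f\le\sqrt m/\log^{34}m$, then
$$N(m,f)=\Theta\left(\sqrt{\frac{m\log m}{\log(\sqrt m/f)}}\right).$$ □

**Proof:** Theorem 1 gives the upper bound. For the lower bound we may assume $k\le\sqrt{m\log m}$. Then $\Lambda\le2\log(\sqrt m/f)\le\log m$ and $k\Lambda^3\le f^2$. The first term of (4) therefore dominates, and $m\log m=O(k^2\log(\sqrt m/f))$. Q.E.D.

**Corollary 3** For $f=f(m)$, the ratio $N(m,f)/\sqrt m$ is bounded if and only if there is an $\varepsilon>0$ such that $f\le m^{1/2-\varepsilon}$ for all large $m$. □

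**Proof:** Sufficiency is Corollary 1. If there is no such $\varepsilon$, then $f\ge m^{1/2-o(1)}$ along a subsequence. If $k/\sqrt m$ were bounded, the right side of (4) would be $o(m\log m)$ on this subsequence. Q.E.D.

## 4 The case of few faults

The second term of (4) leaves room for networks much smaller than $\sqrt m$ when $f$ is well below $m^{1/4}$. We now show that they exist.

### 4.1 Upper Bound

We store many digits in each weight and read them by successive comparisons. Digit extraction of this kind is familiar from lower bounds on the VC dimension of recurrent models (Koiran and Sontag, 1998; Doron-Arad et al., 2026). Here faults accumulate during the extraction, so the partial results must be corrected as it proceeds.

**Theorem 3** For $1\le f\le\sqrt m$, every $m$-state FSM has an implementation tolerating $f$ faults with $O\big((mf^2)^{1/3}\log^{14}m\big)$ nodes and slowdown $O\big((m/f)^{1/3}\big)$. □

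**Proof:** Let $q$ be the least power of two with $q\ge\log m$, and let $c$ be the least integer with $q^c\ge q^{11}f$. Then $q^c<q^{12}f\le m$ and $c\le q$, so Lemma 2 applies. Let $K$ be the least power of two with $K^3q^c\ge2^\mu$. Pad the argument of the table with zeros and read it as $(i,r,s,j)$, where $i,r,s\in\{1,\dots,K\}$ name a page and $j$ names an entry. Let $X_{vb}(i,r,s)$ be bit $b$ of position $v$ in the encoding of that page, and put
$$w_{vb}(i,r)=\sum_{t=1}^K2^{K-t}X_{vb}(i,r,t).$$

The network is layered and makes $K$ passes per input symbol. The state and input are held in bundles. The pass number $t$ is held in $K$ further bundles, exactly one of which has value 1, and these are shifted cyclically after each pass.

For each position $v$ there is a *register* with bits $Y_{vbt'}$, where $b\le\mu$ and $t'\le K$. Its intended content after pass $t$ is $X_{vb}(i,r,t')$ for $t'\le t$, and zero for $t'>t$. A pass has three stages.

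*Extension.* One cell for each $v$ copies its register, clearing it if $t=1$, and computes the indicator vectors of $i$, $r$ and $t$. For each $b$ and each $r'\le K$, one perceptron tests whether
$$\sum_{i'}w_{vb}(i',r')[i'=i]\ \ge\ \sum_{t'}2^{K-t'}\big(Y_{vbt'}+[t'=t]\big).$$
If the register is correct, the answer for $r'=r$ is $X_{vb}(i,r,t)$. The cell selects this answer and writes it into place $t$. It has $O(\mu K)$ nodes.

*Correction.* For fixed $b$ and $t'$, the intended bits $(Y_{vbt'})_v$ form a word of $C_n$, possibly zero. One cell for each $v$ applies $R_v$ to all $\mu K$ of these words, using $O(\mu Kq^3)$ nodes.

*Selection.* One cell for each $v$ extracts the bits $Y_{vbs}$, and the resulting word is given to the circuit of Lemma 2. If $t=K$, its result replaces the state and output bundles. Otherwise they keep their values. This choice uses only AND and OR operations on bundles. Meanwhile the registers are carried along by identity nodes.

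We claim that at most $qf$ registers are wrong after each correction. Between corrections there are $O(c)=O(q)$ layers, in which each fault spoils at most one register. By induction, starting from the clearing in pass 1, there are $O(qf)\le n/q^7$ wrong registers before a correction. Lemma 1 reduces this number to $O(f)$, and hit correction cells add $O(f)$. This proves the claim.

In pass $K$, the word given to Lemma 2 therefore has at most $qf+O(f)\le n/q^9$ wrong positions. Hence the new state and output are correct.

Since $K=O((m/q^c)^{1/3})$, the number of nodes is
$$O(q^6nK)=O\big(q^6(mq^{2c})^{1/3}\big)=O\big(q^{14}(mf^2)^{1/3}\big).$$
The slowdown is $O(cK)=O((m/f)^{1/3})$. Q.E.D.

### 4.2 Lower Bound

Theorem 2 shows that this construction is optimal up to logarithmic factors, which completes the picture for all $f$.

**Corollary 4** For every $f\ge1$, the node complexity $N(m,f)$ is within a factor $(\log mf)^{O(1)}$ of
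$$f+\min\big\{\sqrt m,\ (mf^2)^{1/3}\big\}.$$ □

**Proof:** We have $k>f$. If $k\le m$, then $\Lambda=O(\log m)$, and one of the two terms in (4) must be $\Omega(m\log m)$. Thus in every case
$$k=\Omega\big(\min\{\sqrt m,\ (mf^2)^{1/3}/\log m\}\big).$$
For $f\le\sqrt m/\log^{34}m$, the upper bound follows from Theorems 1 and 3. For larger $f$, put $m'=\lceil f^2\log^{70}f\rceil$. Then $m'\ge m$ and $f\le\sqrt{m'}/\log^{34}m'$, so Theorem 1 applied to $m'$ gives $O(f\log^{36}f)$ nodes. Q.E.D.

## 5 Summary

The $O(\sqrt m)$ bound of Horne and Hush holds with constant slowdown in the presence of $m^{1/2-\varepsilon}$ adversarial faults per step, and it fails for $m^{1/2-o(1)}$ faults. Table 1 gives the node complexity for $f=\lfloor m^\alpha\rfloor$ with $\alpha$ fixed. In the middle range, no encoding of the states, precision of the weights or slowdown improves on Theorem 1 by more than an absolute constant factor.

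| Range | $N(m,f)$ |
|---|---|
| $0\le\alpha\le1/4$ | $m^{(1+2\alpha)/3}$, up to logarithmic factors |
| $1/4<\alpha<1/2$ | $\Theta\big(\sqrt{m/(1-2\alpha)}\big)$ |
| $\alpha\ge1/2$ | $m^\alpha$, up to logarithmic factors |

Table 1: Node complexity with $m^\alpha$ faults per step.

Several questions remain. Our construction uses $O(1/\varepsilon)$ layers where the fault-free one uses four, and we do not know whether the depth must grow. When a fixed fraction of the nodes may fail, Theorem 2 gives a lower bound of order $\sqrt{m\log m}$, for which we have no matching construction. Finally, our lower bound concerns synchronous networks with at least one fault per step. It does not settle Horne and Hush's encoding question for fault-free lower triangular networks.

## Appendix A

A random matrix $A$ with at most $r$ rows and $r$ columns, whose entries are independent, have mean zero and lie in $[-1,1]$, satisfies
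$$\|A\|\le6\sqrt r \tag{A.1}$$
with positive probability. Indeed, the two unit spheres have $\frac14$-nets of size at most $9^r$, and $\|A\|$ is at most twice the maximum of $x^{\mathsf T}Ay$ over these nets (Vershynin, 2018, Chapter 4). By Hoeffding's inequality, this maximum exceeds $3\sqrt r$ with probability at most $81^re^{-9r/2}<1$.

Let $X_1,\dots,X_k$ be independent real random variables, and let $X'_i$ be an independent copy of $X_i$. There is an absolute constant $C$ such that, for all $\theta$,
$$\Pr\Big(\Big|\sum_iX_i-\theta\Big|\le1\Big)\le C\Big(\sum_i\mathbb E\min\{1,(X_i-X'_i)^2\}\Big)^{-1/2}. \tag{A.2}$$
This is Esseen's concentration inequality (Esseen, 1968; Petrov, 1975, Chapter III).

The maximum number $s(n,r)$ of patterns in $\{-,0,+\}^n$ taken by $n$ affine functions on $\mathbb R^r$ satisfies
$$s(n,r)\le(2n+1)^r. \tag{A.3}$$
This follows by induction from $s(n,r)\le s(n-1,r)+2s(n-1,r-1)$.
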